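\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{MLMC estimation of EVPPI:\\ a short proof of the variance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giles and Goda estimate the expected value of partial perfect information
(EVPPI) with an antithetic Multilevel Monte Carlo (MLMC) method. Their main
theorem states that the correction on level $\ell$ has variance
$o(2^{-(3/2-\delta)\ell})$ and mean $o(2^{-(1-\delta)\ell})$ for every
$\delta>0$. We give a short, elementary proof under the same assumptions and
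for any finite number of decisions. Both rates come from one pointwise
inequality and the fourth moment of a sample average. The same argument
removes $\delta$ when the inner noise has bounded conditional fourth moments,
and an example shows that it cannot be removed in general.
\end{abstract}

\section{Introduction}

Before paying for a clinical study or an exploratory well, one would like to
know how much the resulting information is worth. Suppose that a decision $d$
from a finite set $D$ has outcome $f_d(X,Y)$, where $X$ and $Y$ are
independent random variables. The average gains from learning both variables,
or only $X$, before deciding are
\begin{align*}
\mathrm{EVPI} &= \EE\Big[\max_d f_d(X,Y)\Big]-\max_d\EE[f_d(X,Y)],\\
\mathrm{EVPPI} &= \EE\Big[\max_d \EE[f_d(X,Y)\mid X]\Big]-\max_d\EE[f_d(X,Y)].
\end{align*}
Plain Monte Carlo handles the first quantity, but the second contains a nested
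expectation. \citet{gg19} showed that an antithetic MLMC estimator of their
difference reaches root-mean-square error $\eps$ at cost $O(\eps^{-2})$. This
rests on their Theorem~3, which bounds the mean and variance of the multilevel
corrections and is restated below as Theorem~\ref{thm:main}.

Their proof follows \citet{gs14}. It chooses a threshold depending on the
level, defines two exceptional events, estimates their probabilities, and
bounds the correction on and off them. It needs moments of arbitrarily high
order of the inner averages, supplied by the Burkholder--Davis--Gundy (BDG)
inequality. \citet{hggt20} use the same scheme for sample information.

For a piecewise linear function of one conditional expectation, which covers
$|D|=2$, \citet{bhr15} obtained the rate $3/2$ for Bernoulli samples from a
fourth moment and a large deviation bound. More general samples are treated by
\citet{bdgz20} and by \citet[Proposition~2.3]{hs23}, who combine a lemma on
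scalar antithetic differences with the BDG inequality. The work closest to
ours is that of \citet{aci21}, to whom we owe the idea of measuring near-ties
by a negative moment of a gap between conditional means. They argue by
induction on the number of decisions, comparing each conditional mean with the
maximum of its predecessors. Those gaps can involve two non-optimal decisions,
whose ties are not restricted by the assumptions of Giles and Goda.

Our contribution is to treat all decisions, and both the mean and the
variance, with the single inequality (\ref{eq:key}), in which only the gap
between the best two decisions appears. The sampling error enters it to a
power below four, so expanding a fourth power is enough. The proof therefore
has no threshold, no exceptional events, no tail estimate for the averages, no
induction and no BDG inequality.

The next section recalls the estimator, Section~\ref{sec:variance} contains
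the proof, and Section~\ref{sec:tests} shows that the rates cannot be
improved.

\section{MLMC method}

\subsection{Basic MLMC theory}

We quote one case of the MLMC complexity theorem \citep{giles15}. It converts
rates into a cost, and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:mlmc}
Let $P_0,P_1,\ldots$ approximate a random variable $P$, and let
$Z_0,Z_1,\ldots$ have finite variances and satisfy $\EE[Z_0]=\EE[P_0]$ and
$\EE[Z_\ell]=\EE[P_\ell-P_{\ell-1}]$ for $\ell\ge1$. Suppose that a sample of
$Z_\ell$ has expected cost $O(2^{\gamma\ell})$ and that
\[
|\EE[P_\ell-P]|=O(2^{-\alpha\ell}),\qquad \VV[Z_\ell]=O(2^{-\beta\ell}),
\]
with $\beta>\gamma>0$ and $\alpha\ge\gamma/2$. Then for $0<\eps<e^{-1}$ one
can choose $L$ and $N_0,\ldots,N_L$ so that
$\sum_{\ell=0}^L N_\ell^{-1}\sum_{n=1}^{N_\ell}Z_\ell^{(n)}$, formed from
independent samples, estimates $\EE[P]$ with mean-square error below $\eps^2$
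at expected cost $O(\eps^{-2})$.
\end{theorem}

\subsection{MLMC estimator for EVPPI}

Write $F_d=F_d(X)=\EE[f_d(X,Y)\mid X]$. Then
$\mathrm{EVPI}-\mathrm{EVPPI}=\EE[P]$ for
\[
P=\EE\Big[\max_d f_d(X,Y)\,\Big|\,X\Big]-\max_d F_d .
\]
On level $\ell\ge1$ put $M=2^{\ell-1}$. Draw one sample of $X$ and $2M$
samples $Y^{(i)}$ of $Y$, all independent, and form the two half-averages
\[
a_d=\frac1M\sum_{i=1}^{M}f_d(X,Y^{(i)}),\qquad
b_d=\frac1M\sum_{i=M+1}^{2M}f_d(X,Y^{(i)}).
\]
The approximation and the antithetic correction of \citet{gg19} are
\begin{align}
P_\ell&=\frac1{2M}\sum_{i=1}^{2M}\max_d f_d(X,Y^{(i)})
        -\max_d\frac{a_d+b_d}{2},\nonumber\\
Z_\ell&=\frac12\Big(\max_d a_d+\max_d b_d\Big)-\max_d\frac{a_d+b_d}{2},
\label{eq:Z}
\end{align}
with $Z_0=P_0=0$. They satisfy $\EE[Z_\ell]=\EE[P_\ell-P_{\ell-1}]$, and
$\gamma=1$ if each evaluation of $f_d$ has unit cost.

\section{MLMC variance analysis}\label{sec:variance}

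We take $|D|\ge2$, since otherwise $Z_\ell=0$. Let $d_{opt}$ maximise
$F_d(X)$, and define the gap
\[
\Delta=\Delta(X)=F_{d_{opt}}(X)-\max_{d\ne d_{opt}}F_d(X).
\]
The decision manifold $K=\{x:\Delta(x)=0\}$ is the set on which the best
decision is not unique. We write $\dist(X,K)=\inf_{x\in K}\|X-x\|$, which is
$\infty$ if $K$ is empty. The following assumptions and theorem are those of
\citet{gg19}.

\begin{assumption}\label{a:1}
$\EE[|f_d(X,Y)|^p]<\infty$ for every $d\in D$ and every $p\ge2$.
\end{assumption}

\begin{assumption}\label{a:2}
For some $c_0>0$, $\PP(\dist(X,K)\le t)\le c_0t$ whenever $0<t<1$.
\end{assumption}

\begin{assumption}\label{a:3}
For some $c_1,c_2>0$, $\Delta>\min(c_1,c_2\dist(X,K))$ whenever $X\notin K$.
\end{assumption}

\noindent\emph{Comment: the last two assumptions serve only to give
(\ref{eq:margin}) below, which is known in classification as a margin
condition \citep[see][]{at07}.}

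\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:1}--\ref{a:3}, for every $\delta>0$,
\[
\VV[Z_\ell]=o(2^{-(3/2-\delta)\ell}),\qquad
\EE[Z_\ell]=o(2^{-(1-\delta)\ell}).
\]
\end{theorem}

In outline, with $R$ measuring the inner sampling error, the argument runs as
follows:
\begin{itemize}
\item as in the original proof, $|Z_\ell|\le R$, and $Z_\ell=0$ unless
$R\ge\Delta$;
\item we may therefore multiply the bound $|Z_\ell|^k\le R^k$ by
$(R/\Delta)^\theta$, and the extra power of $R$ gains a factor $M^{-\theta/2}$;
\item the price is the weight $\Delta^{-\theta}$, which does not depend on the
level and is integrable for $\theta<1$.
\end{itemize}
The first two steps make up the following lemma.

\begin{lemma}\label{lem}
Suppose that each $f_d(X,Y)$ has a finite fourth moment, and define
$\sigma=\sigma(X)\ge0$ by $\sigma^4=\sum_d\EE[(f_d(X,Y)-F_d)^4\mid X]$. Then
for $k\in\{1,2\}$ and $0\le\theta\le2$, almost surely on $\{\Delta>0\}$,
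\[
\EE\big[\,|Z_\ell|^k\mid X\big]\le
\Delta^{-\theta}\left(\frac{4\sigma}{\sqrt M}\right)^{k+\theta}.
\]
\end{lemma}

\begin{proof}
Let $R=2\max_d\max(|a_d-F_d|,|b_d-F_d|)$, so that $a_d$, $b_d$ and
$(a_d+b_d)/2$ all lie within $R/2$ of $F_d$. Each of the three maxima in
(\ref{eq:Z}) is then within $R/2$ of $\max_dF_d$, which gives $|Z_\ell|\le R$.
If $R<\Delta$, all three maxima are attained at $d_{opt}$, and $Z_\ell=0$.
Thus either $Z_\ell=0$ or $R/\Delta\ge1$, and in both cases
\begin{equation}\label{eq:key}
|Z_\ell|^k\le\Delta^{-\theta}R^{k+\theta}.
\end{equation}

For fixed $d$, the variables $\xi_i=f_d(X,Y^{(i)})-F_d$ are i.i.d.\ with mean
zero given $X$. Expanding the fourth power, as in Cantelli's proof of the
strong law, gives
\[
\EE[(a_d-F_d)^4\mid X]
=\frac{M\,\EE[\xi_1^4\mid X]+3M(M-1)\,\EE[\xi_1^2\mid X]^2}{M^4}
\le\frac{3\,\EE[\xi_1^4\mid X]}{M^2},
\]
and likewise for $b_d$. Bounding the maximum in $R^4$ by a sum, we obtain
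\begin{equation}\label{eq:fourth}
\EE[R^4\mid X]\le 16\cdot2\cdot3\,\sigma^4/M^2\le\big(4\sigma/\sqrt M\big)^4 .
\end{equation}
Now take conditional expectations in (\ref{eq:key}). The factor
$\Delta^{-\theta}$ is a function of $X$, and since $k+\theta\le4$, Jensen's
inequality gives
$\EE[R^{k+\theta}\mid X]\le\EE[R^4\mid X]^{(k+\theta)/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0<t<\min(c_1,c_2)$, Assumption~\ref{a:3} shows that $\Delta\le t$ implies
$\dist(X,K)\le t/c_2$, and by Assumption~\ref{a:2} this has probability at
most $c_0t/c_2$. Hence, with $c=\max(c_0/c_2,1/c_1,1/c_2)$,
\begin{equation}\label{eq:margin}
\PP(\Delta\le t)\le ct\qquad\text{for all }t>0 .
\end{equation}
In particular $\Delta>0$ almost surely, and for $0<r<1$
\[
\EE[\Delta^{-r}]=\int_0^\infty\PP(\Delta<u^{-1/r})\,du
\le1+c\int_1^\infty u^{-1/r}\,du<\infty .
\]

Choose $\theta\in(0,1)$ with $\theta>1-2\delta$. Then
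$\Delta^{-\theta}\in L^q$ for $1<q<1/\theta$. All moments of $\sigma$ are
finite by Assumption~\ref{a:1}, because conditional expectation does not
increase $L^p$ norms. So $\Delta^{-\theta}\sigma^{k+\theta}$ is integrable by
H\"older's inequality, and Lemma~\ref{lem} gives
\[
\EE\big[\,|Z_\ell|^k\big]
\le M^{-(k+\theta)/2}\,\EE\big[\Delta^{-\theta}(4\sigma)^{k+\theta}\big]
=o\big(2^{-((k+1)/2-\delta)\ell}\big).
\]
The case $k=1$ bounds the mean, and the case $k=2$ bounds the variance.
\end{proof}

The cost bound follows. By (\ref{eq:fourth}),
$|\EE[P_\ell-P]|\le\EE[R]/2\to0$, so that
$\EE[P-P_L]=\sum_{\ell>L}\EE[Z_\ell]$. Taking $\delta=1/4$, we can apply
Theorem~\ref{thm:mlmc} with $\alpha=3/4$, $\beta=5/4$ and $\gamma=1$, and the
cost is $O(\eps^{-2})$.

\begin{remark}
If $\sigma$ is bounded, the cases $\theta=0$ and $\theta=2$ of
Lemma~\ref{lem} give
\begin{equation}\label{eq:bounded}
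\EE\big[\,|Z_\ell|^k\mid X\big]\le C M^{-k/2}\min\big(1,M^{-1}\Delta^{-2}\big),
\end{equation}
with $C$ depending only on that bound. Integrating the minimum, much as in
\citet[Proposition~2.2]{gh19}, we find from (\ref{eq:margin}) that its mean is
\[
\int_0^1\PP\big(\Delta<(Mu)^{-1/2}\big)\,du\le2cM^{-1/2}.
\]
The conclusion of Theorem~\ref{thm:main} then improves to
$\VV[Z_\ell]=O(2^{-3\ell/2})$ and $\EE[Z_\ell]=O(2^{-\ell})$.
\end{remark}

\section{Simple test cases}\label{sec:tests}

Two examples, not needed for the proof, show how little Lemma~\ref{lem} gives
away. Take independent standard normal $X$ and $Y$, and
\[
f_1(X,Y)=0,\qquad f_2(X,Y)=g(X)+s(X)\,Y,\qquad s>0 .
\]
Given $X$, the averages $a_2$ and $b_2$ are independent and normal, with mean
$g(X)$ and standard deviation $\tau=s(X)/\sqrt M$. If $|g(X)|\le\tau$, the
event $\{a_2\ge\tau,\ b_2\le-\tau\}$ has conditional probability at least
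$\PP(Y\ge2)^2$, and on it $Z_\ell=\frac12\min(a_2,-b_2)\ge\tau/2$. Since
$Z_\ell\ge0$ always, by convexity of the maximum, for $k\in\{1,2\}$ we have
\begin{equation}\label{eq:lower}
\EE[Z_\ell^k]\ge\tfrac14\,\PP(Y\ge2)^2\;
\EE\big[\tau^k\,\mathbf 1_{|g(X)|\le\tau}\big].
\end{equation}

First let $g(x)=x$ and $s(x)=1+\big|\log|x|\big|$, with $s(0)=1$. Here
$K=\{0\}$ and $\Delta=|X|$, and Assumptions \ref{a:1}--\ref{a:3} hold. The
event $|X|\le M^{-1/2}$ has probability of order $M^{-1/2}$, and on it
$\tau\ge(1+\frac12\log M)M^{-1/2}\ge|X|$. By (\ref{eq:lower}), $\EE[Z_\ell^k]$
is at least a constant multiple of $\ell^k2^{-(k+1)\ell/2}$. Also
$\EE[Z_\ell]^2=o(2^{-3\ell/2})$ by Theorem~\ref{thm:main}, so
\[
2^{3\ell/2}\,\VV[Z_\ell]\to\infty,\qquad 2^{\ell}\,\EE[Z_\ell]\to\infty .
\]
Theorem~\ref{thm:main} is therefore false for $\delta=0$, even with $O$ in
place of $o$.

Next let $g(x)=x^3$ and $s=1$. This is the second test case of \citet{gg19},
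and it violates Assumption~\ref{a:3}. The bound (\ref{eq:bounded}) does not
use that assumption, and with $\Delta=|X|^3$ it yields
\[
\EE[Z_\ell^k]\le CM^{-k/2}\int_{-\infty}^{\infty}\min(1,M^{-1}x^{-6})\,dx
=\tfrac{12}{5}\,C\,M^{-k/2-1/6}.
\]
The lower bound (\ref{eq:lower}) is a multiple of
$M^{-k/2}\,\PP(|X|\le M^{-1/6})$, which has the same order. Thus the variance
has exact order $2^{-7\ell/6}$ and the mean has exact order $2^{-2\ell/3}$.
This accounts for the slopes $-1.12$ and $-0.64$ measured by Giles and Goda,
for which their analysis guarantees only $-1$ and $-1/2$.

\section{Conclusions}

The theorem of Giles and Goda follows from the pointwise bound (\ref{eq:key}),
the fourth moment of an average, and the integrability of $\Delta^{-\theta}$
for $\theta<1$. The proof uses the inner samples only through the form of
(\ref{eq:Z}) and the estimate (\ref{eq:fourth}). The same rates therefore hold
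for any other inner sampler, such as a Markov chain, for which
(\ref{eq:fourth}) can be verified with a level-independent $\sigma(X)$ having
finite moments of all orders.

\end{document}
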